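# A Short Proof of the Consistency of Rejection Sampling for Indirect Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Designing an indirect experiment requires predicting, from logged data, how accurate an estimator would be under a different policy for assigning instruments. Chandak, Shankar, Syrgkanis and Brunskill make this prediction by rejection sampling. Their main theorem bounds its variance, bias and failure probability. We give a self-contained proof of about one page, using only convexity, Cauchy–Schwarz and the binomial generating function. It needs no Hoeffding decomposition, and it treats success and failure of the sampler in a single inequality. It also removes a sample-size condition and sharpens one error term. The published range of subsample sizes is too wide for the two exponential bounds, so we give a counterexample and prove those bounds in the corrected range.

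## 1 Introduction

An experimenter who can recommend a treatment but cannot assign it controls only the instruments. The policy for choosing them can strongly affect the accuracy of the final estimate, so it is useful to compare policies before deploying them. Chandak et al. (2024) thin the logged data by rejection sampling, refit the estimator on subsets of the accepted samples, and compare each refit with the full-data fit. Their Theorem 8, *Consistency of Rejection Sampling* (Property 4 in their main text), shows that this procedure avoids the exponential variance of importance weighting. This note makes two contributions.

**1. A shorter proof.** The original argument develops Hoeffding's canonical decomposition and bounds the remainder of the Hájek projection. It then splits the variance over the random number of accepted samples and applies Chernoff's inequality at two thresholds. We replace these steps with one conditional bound that holds however many samples are accepted.

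**2. A corrected and sharper statement.** We obtain explicit constants for all sample and subsample sizes. The sharper bound justifies ranking policies with subsamples of size $o(n)$ at polynomial rates, where the original corollary requires $o(\sqrt n)$.

The closest earlier work is the original proof, from which we keep the comparison with an idealized estimate. Our main device, averaging over disjoint blocks, is due to Hoeffding (1963). Appendix A gives further credits.

## 2 Background and Problem Setup

A sample $S=(X,Z,A,Y)$ consists of covariates, an instrument, a treatment and an outcome. Write $P_\pi$ for its law when the instrument follows the policy $\pi(z|x)$. The logged data are $D_n=(S_1,\dots,S_n)$. Given the earlier samples, $S_i$ has law $P_{\pi_i}$, where $\pi_i$ may depend on those samples.

An estimator is a measurable map $D\mapsto\theta(D)$ that does not depend on the order of the samples. For a predictor $f$, a true parameter $\theta_0$ and a fixed evaluation law $\mathbb P_{x,a}$, let

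$$\operatorname{MSE}(\theta)=\|f(\cdot;\theta)-f(\cdot;\theta_0)\|^2 .$$

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb P_{x,a})$. For a real random variable $W$, we write $\|W\|_2=(\mathbb EW^2)^{1/2}$. Fix a target policy $\pi$.

**Assumption 1.** **(a) Coverage:** $P_\pi$ has density $\rho_i(s)=\pi(z|x)/\pi_i(z|x)$ with respect to $P_{\pi_i}$, and $\rho_i\le\rho$ for a constant $\rho$. **(b) Bounded predictions:** the values of $f$ lie in an interval of length $L$.

Both conditions come from Chandak et al. They write $\rho_{\max}$ for $\rho$, and they invoke (b) in Part I of their proof.

The sampler accepts each $S_i$ with probability $\rho_i(S_i)/\rho$, using independent coins. Let $N$ be the number accepted. A subset $I$ of $k$ accepted samples receives the score

$$\widehat{\operatorname{MSE}}(\theta(I))=\frac1M\sum_{j=1}^M\big(f(X'_j,A'_j;\theta(I))-f(X'_j,A'_j;\theta(D_n))\big)^2 ,$$

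where the held-out points $(X_j',A_j')$ are i.i.d. from $\mathbb P_{x,a}$ and independent of everything else.

The complete estimate $T_\infty$ averages this score over all $\binom Nk$ subsets. The incomplete estimate $T_B$ averages it over $B$ independent uniformly random subsets. Both equal $0$ on the failure event $\{N<k\}$. These are $\operatorname{MSE}^{\mathtt{RS}}_k$ and $\widehat{\operatorname{MSE}}{}^{\mathtt{RS}}_k$ in the original notation. We treat them together by setting $1/\infty=0$.

**Problem Statement:** Let $D_k^\pi$ consist of $k$ i.i.d. draws from $P_\pi$, and put

$$\mu=\mathbb E\operatorname{MSE}(\theta(D_k^\pi)),\qquad \alpha=\|\operatorname{MSE}(\theta(D_k^\pi))\|_2,\qquad \beta=\|\operatorname{MSE}(\theta(D_n))\|_2 .$$

Chandak et al. write $\alpha(k)$ and $\alpha(n)$ for $\alpha$ and $\beta$. We use two letters because their proof applies the first to target data and the second to logged data. For $k\le n/2$ and $n/\log n\ge8\rho$, their theorem asserts

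$$\operatorname{Var}(T_B)=O\Big(\alpha^2\frac{k\rho}{n}+\frac{\alpha^2}{B}+\frac1M+\beta\Big),\tag{1}$$

$$|\mathbb ET_B-\mu|=O\Big(\alpha e^{-n/(8\rho)}+\frac1{\sqrt M}+\sqrt\beta\Big),\tag{2}$$

$$\Pr(N<k)\le e^{-n/(8\rho)}.\tag{3}$$

One correction is unavoidable. Only about $n/\rho$ samples are accepted, so (2) and (3) can be false under the condition $k\le n/2$ (Appendix B.3). The Chernoff step in the original proof requires $k\le n/(2\rho)$.

## 3 Approach

There are two difficulties.

- **Challenge 1: Overlapping subsets of a pool of random size.** Among $N$ accepted samples there are $\lfloor N/k\rfloor$ disjoint subsets, and these give independent fits. By convexity, averaging over all subsets is at least as accurate. With exact scores, the mean squared error about $\mu$, given $N$, is therefore at most $2k\alpha^2/(N+1)$. The same bound holds when the sampler fails, because the squared error is then $\mu^2\le\alpha^2$. So the variance bound needs no tail estimate.

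- **Challenge 2: Scores that use $\theta(D_n)$ in place of $\theta_0$.** The full-data fit and the subset fits are dependent. Expanding the square leaves one cross term, which Cauchy–Schwarz bounds whatever the dependence.

## 4 Theory

We summarize the results here. Formal statements and proofs are in Appendix B.

**Property 1 (Informal).** *The variance bound (1) holds for all $n$ and $k$. The bias bound (2) holds whenever the failure bound (3) does, and (3) holds whenever $k\le n/(2\rho)$ (cf. Theorem 1).*

The original theorem therefore holds for every $(n,k,\rho)$ at which its claim about the failure probability is true. The condition $n/\log n\ge8\rho$ is not used. The proof also improves $\sqrt\beta$ to $\sqrt{\alpha\beta}+\beta$, with the following consequence.

**Property 2 (Informal).** *If the estimator's MSE decays at a polynomial rate, any $k\to\infty$ with $k=o(n)$ ranks policies consistently (cf. Corollary 1).*

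## 5 Conclusion

The guarantees for rejection sampling follow from comparing the estimate with an average of independent fits. Measuring the error about the target $\mu$ lets one inequality cover both success and failure. Like the original theorem, our result concerns ordinary rejection sampling, and we make no claim about the multi-rejection variant.

---

# Appendix

## A Extended Discussion on Related Work

Rejection sampling is an established tool for off-policy evaluation (Li et al., 2011; Dudík et al., 2012). It is standard that the accepted samples are i.i.d. given their number; see, for example, Wan et al. (2025, Proposition 1). Comparing a subsampling statistic with a version centered at the true parameter goes back at least to Politis and Romano (1994).

We know of no other proof of Theorem 8 of Chandak et al. Their argument rests on their Theorem 6, proved separately by the canonical decomposition, and on their Lemma 2 for incomplete U-statistics. One could shorten it by citing the variance bounds of Hoeffding (1948, Theorem 5.2) or their refinement by Nikoo et al. (2026). That would move the analysis of variance components into the citation and leave the random sample size still to be handled.

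We instead use the blocking argument of Hoeffding (1963, Section 5), surveyed by Pitcan (2017). The variance identity for random subsets is classical (Blom, 1976). So are the two uses of a generating function: integrating it to get a negative moment (Chao and Strawderman, 1972), and evaluating it to get a tail bound (Chernoff, 1952). None of these devices is new, and each is proved below where it is used. Our contribution is to combine them through inequality (7) and to bound the scoring error more sharply.

## B Estimation Error, Bias and Variance Analysis

### B.1 Guarantees for Rejection Sampling

**Theorem 1 (Consistency of Rejection Sampling).** *Suppose Assumption 1 holds. Let $n,k,M\ge1$ and $B\in\{1,2,\dots,\infty\}$, and put $\delta=L^2/\sqrt M+2\sqrt{\alpha\beta}+\beta$. Then*

$$\|T_B-\mu\|_2\le\alpha\sqrt{\frac{2k\rho}{n}+\frac1B}+\delta,\qquad \big|\mathbb ET_B-\mu\Pr(N\ge k)\big|\le\delta.\tag{4}$$

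*If $k\le n/(2\rho)$, then also $\Pr(N<k)\le e^{-n/(8\rho)}$.*

**Remark 1.** Since $\alpha,\beta\le L^2$, we have $\delta\le L^2/\sqrt M+3L\sqrt\beta$. Also $0\le\mu\le\alpha$ and $\operatorname{Var}(T_B)\le\|T_B-\mu\|_2^2$. Hence (4) gives

$$\operatorname{Var}(T_B)\le\frac{4\alpha^2k\rho}{n}+\frac{2\alpha^2}{B}+\frac{4L^4}{M}+36L^2\beta,\qquad 
|\mathbb ET_B-\mu|\le\alpha\Pr(N<k)+\frac{L^2}{\sqrt M}+3L\sqrt\beta .\tag{5}$$

The first bound is (1). The second is (2) whenever (3) holds.

*Proof.* Define $U_B$ like $T_B$, with the same subsets and the value $0$ on failure, but with the exact score $\operatorname{MSE}(\theta(I))$. We treat the sampler, then $U_B$, then $T_B-U_B$.

**(Part I) The sampler.** Given all earlier samples and coins, the probability that $S_i$ is accepted and lies in a set $E$ is

$$\int_E\frac{\rho_i}{\rho}\,dP_{\pi_i}=\frac{P_\pi(E)}{\rho}.$$

This does not depend on $i$ or on the past. Hence $N\sim\operatorname{Bin}(n,1/\rho)$, and given $N$ the accepted samples are i.i.d. from $P_\pi$.

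For $0\le t\le1$ we have $\mathbb E(1-t)^N=(1-t/\rho)^n\le e^{-tn/\rho}$. Integrating over $t\in[0,1]$ gives

$$\mathbb E\frac1{N+1}\le\frac\rho n.\tag{6}$$

Taking $t=1/2$ gives $\Pr(N<k)\le\mathbb E\,2^{k-N}\le2^ke^{-n/(2\rho)}$. Since $\log 2<3/4$, this is at most $e^{-n/(8\rho)}$ when $k\le n/(2\rho)$.

**(Part II) Exact scores.** We claim that, for every value of $N$,

$$\mathbb E\big[(U_\infty-\mu)^2\mid N\big]\le\frac{2k\alpha^2}{N+1}.\tag{7}$$

If $N<k$, the left side is $\mu^2\le\alpha^2$ and $N+1\le k$, so (7) holds.

Otherwise let $q=\lfloor N/k\rfloor\ge1$. For each of the $N!$ orderings of the accepted samples, average the exact score over the first $q$ consecutive disjoint blocks of length $k$. Given $N$, each such block average is a mean of $q$ i.i.d. variables with mean $\mu$ and second moment $\alpha^2$. Its mean squared distance from $\mu$ is therefore at most $\alpha^2/q$.

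Every $k$-subset occurs equally often as a block, so $U_\infty$ is the mean of these $N!$ block averages. By convexity of the square, it obeys the same bound $\alpha^2/q$. Since $N+1\le(q+1)k\le2qk$, this proves (7).

Given the accepted samples, $U_B$ for finite $B$ is a mean of $B$ independent copies of $U_1$, each with mean $U_\infty$. As $\mathbb EU_1^2\le\alpha^2$, (6) and (7) give, for every $B$,

$$\mathbb E(U_B-\mu)^2\le\mathbb E(U_\infty-\mu)^2+\frac{\mathbb EU_1^2}{B}\le\alpha^2\Big(\frac{2k\rho}{n}+\frac1B\Big).\tag{8}$$

Conditioning on $N$ also gives $\mathbb EU_B=\mu\Pr(N\ge k)$.

**(Part III) Estimated scores.** By Part II and the triangle inequality, both claims in (4) follow once we show $\|T_B-U_B\|_2\le\delta$. The difference $T_B-U_B$ is an average of copies of $T_1-U_1$, or a conditional expectation of it when $B=\infty$. By convexity it suffices to take $B=1$.

Let $I$ be the chosen subset, and put

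$$u=f(\cdot;\theta(I))-f(\cdot;\theta_0),\qquad v=f(\cdot;\theta(D_n))-f(\cdot;\theta_0),$$

with $u=v=0$ on failure. Then $U_1=\|u\|^2$, $\mathbb E\|u\|^4\le\alpha^2$ and $\mathbb E\|v\|^4\le\beta^2$. Expanding the square,

$$T_1-U_1=\big(T_1-\|u-v\|^2\big)-2\langle u,v\rangle+\|v\|^2.\tag{9}$$

Given everything except the held-out points, $T_1$ is a mean of $M$ i.i.d. variables in $[0,L^2]$ with expectation $\|u-v\|^2$. So the first term has $\|\cdot\|_2$-norm at most $L^2/\sqrt M$. By Cauchy–Schwarz twice,

$$\mathbb E\langle u,v\rangle^2\le\mathbb E\big[\|u\|^2\|v\|^2\big]\le\alpha\beta,$$

so the second term has norm at most $2\sqrt{\alpha\beta}$. The third has norm at most $\beta$. These three bounds sum to $\delta$. ∎

**Remark 2.** In place of (9), the original proof uses $(a-b)^2-(c-b)^2\le(a-c)^2$, which fails at $(a,b,c)=(2,0,1)$. Part III also repairs that step.

### B.2 Policy Ordering

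**Corollary 1.** *Fix $\rho$ and $L$. Let $n\to\infty$ with $k\to\infty$ and $k/n\to0$. Suppose that positive rates $(r_m)$ satisfy $r_k\mu\to V_\pi$, $r_k\alpha=O(1)$ and $r_n\beta=O(1)$. If $r_k/r_n\to0$, $r_k^2/M\to0$ and $1/B\to0$, then $\|r_kT_B-V_\pi\|_2\to0$.*

*Consequently, if two policies satisfy these conditions with the same rates and $V_\pi<V_{\pi'}$, then $\Pr\big(T_B(\pi)<T_B(\pi')\big)\to1$.*

*Proof.* By (4),

$$r_k\|T_B-\mu\|_2=O\Big(\sqrt{\frac kn+\frac1B}+\frac{r_k}{\sqrt M}+\sqrt{\frac{r_k}{r_n}}+\frac{r_k}{r_n}\Big)\to0 .$$

The second claim follows because convergence in mean square implies convergence in probability. ∎

Corollary 1 of Chandak et al. requires $r_k^2/r_n\to0$. For $r_m=m^c$ with $c>0$, that means $k=o(\sqrt n)$. The condition here is $k=o(n)$, which includes the subsample sizes $n^{0.5}$ to $n^{0.8}$ used in their experiments.

### B.3 Necessity of the Conditions

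One example shows why the original statement must be read as in Section 2. Let $Z\in\{0,1\}$. The logging policy chooses $Z=1$ with probability $1/4$, and the target policy always chooses $Z=1$. Then $\rho=4$, and exactly the samples with $Z=1$ are accepted.

Let $f(x,a;\theta)=\theta\in[0,1]$, and let $\theta(D)$ be the fraction of samples in $D$ with $Z=1$. Every accepted subset gives $\theta=1$, so

$$T_B=(1-N/n)^2\,\mathbf 1\{N\ge k\}.$$

Let $n,M\to\infty$, so that $N/n\to1/4$ in probability.

- **The condition $k\le n/2$ is insufficient.** Take $k=\lfloor n/2\rfloor$ and $\theta_0=1/4$. Then $\Pr(N<k)\to1$, contradicting (3). Also $\mu=9/16$, while $\mathbb ET_B\to0$ and $\beta\to0$, contradicting (2).

- **The term $\beta$ must refer to the logged data.** Take $k=1$ and $\theta_0=1$. The MSE is zero on target datasets of every size, yet the bias tends to $9/16$. So (2) would fail if $\beta$ were computed under $\pi$.

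- **Assumption 1(b) cannot simply be dropped.** In the previous case, use $f(x,a;\theta)=\theta x$ with an evaluation law satisfying $\mathbb EX^2=1$ and $\mathbb EX^4=\infty$. This leaves $\alpha$ and $\beta$ unchanged. It multiplies $T_B$ by the independent factor $M^{-1}\sum_j(X_j')^2$, so $\operatorname{Var}(T_B)=\infty$.
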